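# Minimax Guarantees for Causal Ordering When Interventions Reveal Only Direct Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a causal order on $d$ variables can be learned from $k$ single-variable interventions when only direct effects are guaranteed to be detectable. Indirect effects may appear or disappear in any pattern, and latent confounding is allowed. On every directed acyclic graph, random targets and a polynomial-time sorting rule misorient $O\big(d^2\log(k/\delta)/k\big)$ edges with probability $1-\delta$. For $k\le d/128$ we prove a matching lower bound, logarithm included, for all adaptive policies with access to the exact joint distributions. Over graphs with at least $M$ edges, the minimax false-negative rate (FNR) is of order $\min\{1,\,d^2\log(2k)/(kM)\}$. Earlier guarantees for this regime concern the maximizer of the Intersort score. We show that the orientation lemma behind them is false, and that the maximizer can have constant FNR on graphs where our rule has FNR $O(1/d)$. For our rule we also obtain bounds without the logarithm on sparse Erdős–Rényi and Barabási–Albert graphs.

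## 1 Introduction

A perturbation screen measures many variables, intervenes on some of them, and records which variables respond. Two things limit what it says about causal order. Most variables are never targeted, and an effect may fade or cancel before it reaches a distant descendant. A useful guarantee has to allow for both.

Chevalley et al. (2025a) introduced the Intersort score for this problem. Their main assumption is that every descendant of a target responds. They also considered a restricted setting in which only children respond, and suggested that real systems lie between these extremes. Chevalley et al. (2025b) used the restricted setting to study the mean and deviations of the FNR on random graphs. They left adaptive policies and more general graphs to future work, and noted that no polynomial-time algorithm is known for maximizing the score.

The restricted setting is harder than those analyses suggest. Take edges $a\to i$ and $b\to j$, add an edge between $i$ and $j$, and target $a$ and $b$. If only children respond, the responses do not depend on the direction of the added edge. Yet the orientation lemma used in both papers asserts that this edge is oriented correctly in either case. The difficulty is that the responses of a variable no longer have to include those of its parents.

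We solve the problem for all graphs and for every response pattern between the two extremes. There are three main findings.

First, a simple rule works on every DAG. It chains the observed responses together and sorts the variables by the number of targets that reach them. Its expected number of errors is at most $d^2\log(2k)/k$, with exponential tails.

Second, this rate is optimal. The logarithm is absent when all descendants respond, but it cannot be avoided when only children do. Neither adaptivity nor access to joint distributions removes it.

Third, the score maximizer does not attain this rate. With a constant fraction of the variables targeted, it can make $\Theta(d^2)$ errors.

To our knowledge, these are the first matching upper and lower bounds for causal ordering from a subset of targets under direct-effect faithfulness. Table 1 summarizes them.

**Table 1: Summary of results.** Here $f$ is the number of misoriented edges and $g$ is the FNR. In the last four rows each variable is targeted with a fixed probability $p$.

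| Setting | Quantity | Result |
|---|---|---|
| Any DAG, $k$ random targets | $(1-\delta)$-quantile of $f$ | $O(d^2\min\{1,\log(k/\delta)/k\})$ |
| Worst DAG, any adaptive policy | $(1-\delta)$-quantile of $f$ | $\Omega(d^2\min\{1,\log(k/\delta)/k\})$ |
| DAGs with at least $M$ edges | minimax $\mathbb E g$ | $\Theta(\min\{1,d^2\log(2k)/(kM)\})$ |
| Dense Erdős–Rényi | $g$, with high probability | $O(\log d/d)$ |
| Erdős–Rényi, $p_e=c/d$ | $\mathbb E g$ | $\le 2(1-p)/(pc)+o(1)$ |
| Barabási–Albert, $m$ draws per node | $\mathbb E g$ | $\le (1-p)/(pm)+o(1)$ |
| Score maximizer, worst DAG | $g$, with high probability | $\ge p(1-p)^2-o(1)$ |

## 2 Related work

One line of work counts the interventions needed to identify a DAG, usually assuming faithfulness and no latent confounding (Eberhardt et al., 2005; Choo et al., 2022). A related line studies equivalence classes of random DAGs (Katz et al., 2019; Engel and Schmid, 2026). We use no conditional independences and do not know the skeleton.

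Ordering variables by changes in their marginals goes back to Tian and Pearl (2001). The closest works to ours are Chevalley et al. (2025a,b), from which we take the model, the random design and the error measures. Mazaheri et al. (2026) allow path cancellation. They show that the transitive closure of the responses gives the ancestral relation once all variables have been targeted. Our rule takes the same closure, but our results concern the edges whose source was never targeted. Reisach et al. (2026) sort by a different monotone count, the number of relatives, which they estimate from observational data.

Bender and Ron (2002) showed that a small random set of vertices suffices to test whether a dense digraph is acyclic. Our task is to order the unsampled vertices as well. The exchange identity in Lemma 3 is the standard double counting of random sampling arguments (Clarkson and Shor, 1989; Gärtner and Welzl, 2001). The lower bounds use the averaging principle of Yao (1977). The new ingredients are the counting bound in Lemma 2 and the hierarchical construction behind Theorem 6.

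## 3 Definitions and Notations

Consider a structural causal model with real variables $X_1,\dots,X_d$ and DAG $\mathcal G=(V,E)$, where $V=\{1,\dots,d\}$. The noise variables may be dependent. For each $i$, fix an intervention $do(X_i:=\tilde N_i)$. Let $D_{ij}$ be a statistical distance between the observational law of $X_j$ and its law under this intervention. For a threshold $\epsilon>0$, the **response graph** is
$$
\mathcal H=\{(i,j): i\ne j,\ D_{ij}>\epsilon\}.
$$
An intervention leaves the laws of non-descendants unchanged. So $\mathcal H$ lies in the transitive closure of $\mathcal G$, and is a DAG.

**Assumption 1 (Direct-effect faithfulness).** Every edge of $\mathcal G$ belongs to $\mathcal H$.

The full $\epsilon$-interventional faithfulness of Chevalley et al. (2025a) is the case in which $\mathcal H$ is the transitive closure of $\mathcal G$. Their restricted setting is the case $\mathcal H=\mathcal G$.

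**Errors.** For a permutation $\pi$, the top order divergence (Rolland et al., 2022) and the FNR are
$$
f=D_{\rm top}(\mathcal G,\pi)=\#\{(i,j)\in E:\pi(i)>\pi(j)\},\qquad g=f/|E|,
$$
with $g=0$ if $E$ is empty. We write $\log$ for the binary logarithm.

**Designs.** The *uniform design* draws the target set $I$ uniformly among the $k$-subsets of $V$. The *Bernoulli design* includes each variable independently with probability $p\in(0,1)$. In both, $I$ is independent of the model.

A *policy with budget $k$* sees the observational distribution and chooses at most $k$ targets in sequence. After each choice it sees the exact joint interventional distribution. It may randomize, and it outputs a permutation.

**The sorting rule.** For $I\subseteq V$, let $\mathcal H_I$ consist of the edges of $\mathcal H$ whose source is in $I$. These are the observed responses. Put
$$
A_I(j)=\{a\in I\setminus\{j\}:\ \mathcal H_I\text{ contains a directed path from }a\text{ to }j\}.
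$$

> **ClosureSort.** Output an order $\hat\pi$ in which $|A_I(j)|$ is nondecreasing. Break ties arbitrarily.

One graph search from each target computes all the counts in time $O(k^2d)$.

**Threshold models.** Our negative results use the following model on a DAG $\mathcal G$:
$$
X_j=N_j+\mathbf 1\{X_i\ge2\text{ for some parent }i\text{ of }j\}.
$$
The $N_j$ are uniform on $[0,1)$, the $\tilde N_i$ are uniform on $[2,3)$, and all are independent. The observational law does not depend on $\mathcal G$. Under the intervention on $i$, the coordinates are independent and uniform: on $[2,3)$ for $i$, on $[1,2)$ for its children, and on $[0,1)$ for the rest. Thus the joint interventional law reveals exactly the children of $i$.

For these models we take $\epsilon<1$ and the Kolmogorov, total variation or Wasserstein distance. Then $D_{ij}=\mathbf 1\{(i,j)\in E\}$ for $i\ne j$, and $\mathcal H=\mathcal G$.

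## 4 Theoretical Results

All proofs are in Appendix B. Any parent that ClosureSort places after $j$ belongs to
$$
B_j(I)=\{i\in \mathrm{Pa}_{\mathcal H}(j): |A_I(i)|\ge |A_I(j)|\}.
$$
This set is disjoint from $I$, because a targeted parent $i$ satisfies $A_I(i)\cup\{i\}\subseteq A_I(j)$.

We bound $B_j$ by asking which targeted parents would enter it if their experiments were discarded. Fix $j$, and call $T\subseteq J\subseteq V$ **critical for $J$** if $T\subseteq B_j(J\setminus T)$. A single critical parent must contribute more new ancestors to $j$ than all later parents together. This can happen only logarithmically often.

**Lemma 2 (Counting critical sets).** Let $\mathcal H$ be any DAG, $j\in V$ and $J\subseteq V$.

1. There are at most $\log(|J|+1)$ critical singletons, and they lie on one directed path of $\mathcal H$. If $\mathcal H$ is transitive, there is at most one.
2. For each $r\ge1$, there are at most $8^r|J|$ critical sets of size $r$.

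**Lemma 3 (Exchange identity).** Fix $P\subseteq V$, and let $\nu_r(J)$ count the $r$-subsets of $P$ that are critical for $J$. If $I$ and $J$ are uniform subsets of sizes $k$ and $k+r\le d$, then
$$
\mathbb E\binom{|B_j(I)\cap P|}{r}
=\frac{\binom d{k+r}}{\binom dk}\,\mathbb E\,\nu_r(J)
\le\Big(\frac{d-k}{k+1}\Big)^r\,\mathbb E\,\nu_r(J).
$$
Under the Bernoulli design, $\mathbb E|B_j(I)\cap P|=\frac{1-p}{p}\,\mathbb E\,\nu_1(I)$.

Together these lemmas control every moment of the error. They require no bound on degrees or on the influence of a single experiment.

### 4.1 Setting I: Fixed Graph, Random Interventions

Let $h_j$ be the largest number of $\mathcal G$-parents of $j$ that lie on one directed path of $\mathcal G$.

**Theorem 4 (Upper bounds for every DAG).** Under Assumption 1, ClosureSort satisfies the following for every tie-breaking rule, every $1\le k\le d$ and every $\delta\in(0,1)$.

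1. **Mean.** Under the uniform and Bernoulli designs, respectively,
$$
\mathbb Ef\le\frac{d(d-k)}{k+1}\log(k+2),
\qquad
\mathbb Ef\le\frac{1-p}{p}\sum_{j\in V}\min\{h_j,\ \log(1+pd)\}.
$$
If $\mathcal H$ is transitive, both logarithms can be replaced by $1$.

2. **Total error.** Under the uniform design, with probability at least $1-\delta$,
$$
f\le\frac{16d^2}{k}\log\frac{12k}{\delta}.
$$

3. **Error at every variable.** Under the uniform design, with probability at least $1-\delta$, no variable precedes more than $\frac{16d}{k}\log\frac{4kd}{\delta}$ of its parents.

Without Assumption 1, the bounds for the uniform design hold with $\mathcal H$ in place of $\mathcal G$.

On a graph with $\rho d^2$ edges, an expected FNR of $\alpha$ therefore needs $O\big(\frac1{\alpha\rho}\log\frac1{\alpha\rho}\big)$ interventions, whatever the dimension.

The theorem allows any pattern of indirect responses. It therefore applies to finite samples even when some effects lie arbitrarily close to the detection threshold.

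**Corollary 5 (Finite samples, without faithfulness).** Consider any acyclic model, with the Kolmogorov distance and the uniform design. Draw
$$
n\ge 8\epsilon^{-2}\ln\big(2(k+1)d/\delta\big)
$$
independent samples from the observational distribution and from each of the $k$ interventions. Declare a response when the empirical distance exceeds $\epsilon/2$, and run ClosureSort. With probability at least $1-2\delta$, at most $\frac{16d^2}{k}\log\frac{12k}{\delta}$ of the pairs $(i,j)$ with $D_{ij}>\epsilon$ are misordered. This count includes the pairs whose source was not targeted.

### 4.2 Setting II: Worst-Case Graph, Adaptive Interventions

To show that the logarithm is necessary, we hide one ordering decision at each node of a binary tree. A decision is visible only from one small group of variables. If that group is not found, every output order pays for the decision, and each level of the tree costs the same amount.

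**Theorem 6 (Lower bounds).** There is an absolute constant $c_0>0$ with the following properties. In parts 1 and 2, let $1\le k\le d/128$ and fix any policy with budget $k$.

1. **Mean.** For every integer $1\le M\le d^2/10$, some threshold model with at least $M$ edges has
$$
\mathbb Ef\ge c_0\frac{d^2\log(2k)}{k},
\qquad
\mathbb Eg\ge c_0\min\Big\{1,\frac{d^2\log(2k)}{kM}\Big\}.
$$

2. **Deviations.** For every $0<\delta\le1/256$, some threshold model has
$$
\mathbb P\Big(f\ge c_0\,d^2\min\Big\{1,\frac{\log(k/\delta)}{k}\Big\}\Big)\ge\delta.
$$

3. **Any coverage below one.** Let $d=L2^{L+1}$ for an integer $L\ge1$, and let $p\in(0,1)$. For every estimator under the Bernoulli design, some threshold model with $\frac34Ld$ edges has $\mathbb Eg\ge(1-p)^2/6$.

**Corollary 7 (Minimax FNR).** Take the distance and threshold as for threshold models. For integers $1\le k\le d/128$ and $1\le M\le d^2/10$,
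$$
c_0\min\Big\{1,\frac{d^2\log(2k)}{kM}\Big\}
\ \le\ \inf_{\text{policies}}\ \sup_{\text{models}}\ \mathbb Eg
\ \le\ \min\Big\{1,\frac{d^2\log(2k)}{kM}\Big\}.
$$
The infimum is over policies with budget $k$. The supremum is over models that satisfy Assumption 1 and have at least $M$ edges. The uniform design with ClosureSort attains the upper bound.

Write $p=k/d$ for the coverage and $\Delta=M/d$ for the number of edges per variable. In the stated range, the worst-case FNR can tend to zero if and only if $p\Delta/\log(2k)\to\infty$. Under full faithfulness, $p\Delta\to\infty$ is enough. The loss of indirect effects thus introduces a logarithmic cost of dimension.

**Remark 8 (Linear Gaussian models).** For policies limited to $n$ samples per distribution, the lower bounds on the mean also hold for linear Gaussian models, up to an arbitrarily small loss. Take $X_j=\lambda\sum_{i\in\mathrm{Pa}(j)}X_i+N_j$ with independent standard normal noise, and $\tilde N_i\sim\mathcal N(1/\lambda,1)$. As $\lambda\to0$, the observational law tends to $\mathcal N(0,\mathrm{Id})$ in total variation. Under the intervention on $i$, the law of $X-e_i/\lambda$ tends to $\mathcal N(\mathbf 1_{\mathrm{Ch}(i)},\mathrm{Id})$, which depends only on the children of $i$. For fixed $d$ and $n$, the resulting approximation of the data is uniform over graphs and policies. With the Kolmogorov distance and $\epsilon=1/4$, we have $\mathcal H=\mathcal G$ for small $\lambda$.

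### 4.3 Setting III: Erdős–Rényi and Barabási–Albert Graphs

In sparse random graphs, the parents of a variable are rarely ancestors of one another. Then $h_j\le1$ for most $j$, and the logarithm disappears.

In this subsection we use ClosureSort and the Bernoulli design with fixed $p$. The causal model may depend on the random graph in any way that satisfies Assumption 1. An Erdős–Rényi DAG includes each forward edge of a random order independently with probability $p_e$.

**Theorem 9 (Erdős–Rényi graphs).** Let $d\ge2$ and $p_e=c/d$, where $c\in(0,d]$ may depend on $d$. Then
$$
\mathbb Ef\le\frac{1-p}{p}\,d\,\min\Big\{\log(1+pd),\ \Big\lceil\frac{2c}{\ln d}\Big\rceil+\frac{c^3}{\sqrt d}\Big\}.
$$
In particular:

1. For fixed $c$, $\limsup_{d\to\infty}\mathbb Eg\le 2(1-p)/(pc)$.
2. If $c\to\infty$ at any rate, then $\mathbb Eg\to0$.
3. For fixed $p_e$, $g=O(\log(d/\delta)/d)$ with probability at least $1-\delta-e^{-\Omega(d)}$.

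For Barabási–Albert graphs we use initial attractiveness $\kappa>0$ (Dorogovtsev et al., 2000), in the convention that gives degree exponent $\gamma=2+\kappa/m$. Start with vertex $1$. Vertex $t+1$ makes $m$ independent draws from $\{1,\dots,t\}$. The weight of a vertex is $\kappa$ plus the number of times it was drawn in earlier steps. The distinct vertices drawn become the parents of $t+1$.

**Theorem 10 (Barabási–Albert graphs).** For all fixed $m\ge1$ and $\kappa>0$,
$$
\limsup_{d\to\infty}\mathbb Eg\le\frac{1-p}{pm}.
$$

This bound holds for every $\gamma>2$ and decreases with $m$.

### 4.4 Comparison with the Score Maximizer

For a constant $c_s>\epsilon$, the Intersort score is
$$
S(\pi)=\sum_{i\in I,\ j\in V:\ \pi(i)<\pi(j)}\Big(D_{ij}-\epsilon+c_s\,d\,\mathbf 1\{D_{ij}>\epsilon\}\Big).
$$
It rewards placing targeted variables as late as the observed responses allow. A delayed target also delays its untargeted children, whose outgoing edges the score cannot see.

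**Theorem 11 (Inconsistency of the score maximizer).** Fix $p,\epsilon\in(0,1)$ and $c_s>\epsilon$. There are threshold models with $\Theta(d^2)$ edges such that, under the Bernoulli design and with probability tending to one, every maximizer of $S$ has
$$
g\ge p(1-p)^2-o(1).
$$
On the same models, ClosureSort has $\mathbb Eg=O(1/d)$.

This contradicts Lemma 5 and Theorem 3 of Chevalley et al. (2025a), which are recalled in Appendix A. By Theorem 6(3), the bound in their Theorem 3 fails for every estimator.

The random-graph proofs of Chevalley et al. (2025b) use those statements. We do not decide whether their conclusions about the score maximizer hold on random graphs. Theorems 9 and 10 give guarantees on the same graph families for a polynomial-time estimator. Theorem 11 does not concern results that assume full faithfulness.

## 5 Limitations

Our upper and lower bounds agree only up to constants, and the adaptive lower bound is proved for $k\le d/128$. Minimax optimality leaves room for adaptive policies to help on particular graph families. Our deviation bounds control the upper tail of the error, and do not give two-sided concentration around its mean. ClosureSort relies on acyclicity, and false responses can spread through the closure. Corollary 5 prevents this by controlling the family-wise error. We report no simulations.

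## 6 Conclusion

When only direct effects are guaranteed to be detectable, the minimax number of misoriented edges is of order $d^2\log(2k)/k$ for $k\le d/128$. At confidence $1-\delta$, the logarithm becomes $\log(k/\delta)$. Random targets and a count of observed ancestors achieve both rates on every DAG. It remains to find the sharp constants, and the optimal rate when a fixed fraction of the declared responses are false.

## Appendix A. Statements from Earlier Work

Besides Chernoff's bound, we use one published inequality.

**Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990).** If $F_n$ is the empirical distribution function of $n$ independent samples from $F$, then $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$ for all $t>0$.

The two statements that we disprove concern a score maximizer $\pi_{\rm opt}$ in the restricted setting of Chevalley et al. (2025a).

- Their Lemma 5 asserts that $\pi_{\rm opt}$ orients $(i,j)\in E$ correctly whenever $I$ meets $(\mathrm{Pa}(j)\cup\{j\})\setminus\mathrm{Pa}(i)$.
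- Their Theorem 3 asserts that $\mathbb Ef\le\sum_{(i,j)\in E}(1-p)^{|(\mathrm{Pa}(j)\cup\{j\})\setminus\mathrm{Pa}(i)|}$ under the Bernoulli design.

If $i$ is the $t$-th last parent of $j$ in a topological order, this exponent is at least $t+1$. The second statement would therefore give $\mathbb Ef\le d(1-p)^2/p$ on every DAG. Theorem 6(3) gives $\mathbb Ef\ge(1-p)^2Ld/8$, which is larger when $L>8/p$.

## Appendix B. Proofs

### Proof of Lemma 2

Fix a topological order $\prec$ of $\mathcal H$. Write $P_J=\mathrm{Pa}_{\mathcal H}(j)\cap J$ and $A_J[u]=A_J(u)\cup\{u\}$. For $u\in P_J$ define
$$
F_J(u)=\bigcup_{u'\in P_J,\ u'\prec u}A_J[u'],\qquad C_J(u)=A_J[u]\setminus F_J(u).
$$
The cells $C_J(u)$ partition $A_J(j)$, and $u\in C_J(u)$. Put
$$
w_J(u)=|C_J(u)|,\qquad W_J(u)=\sum_{u'\in P_J,\ u'\succeq u}w_J(u')=|A_J(j)\setminus F_J(u)|.
$$
For $T\subseteq P_J$, let $w_J(T)=\sum_{u\in T}w_J(u)$. Every critical set lies in $P_J$.

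**Step 1. Critical sets are heavy.** Let $T$ be nonempty and critical, with first element $t$, and let $I=J\setminus T$. We claim that
$$
W_J(t)<2\,w_J(T).\tag{1}
$$
Take $u\in P_J\setminus T$ and $a\in C_J(u)$. A path from $a$ to $u$ in $\mathcal H_J$ contains no other member of $P_J$, since otherwise $a\in F_J(u)$. It therefore avoids $T$, and appending the edge $u\to j$ shows that $a\in A_I(j)$. Hence
$$
|A_I(j)|\ge|A_J(j)|-w_J(T)=|F_J(t)|+W_J(t)-w_J(T).
$$
On the other hand, $A_I(t)\subseteq(F_J(t)\cup C_J(t))\setminus\{t\}$, so
$$
|A_I(t)|<|F_J(t)|+w_J(t).
$$
Criticality gives $|A_I(j)|\le|A_I(t)|$. Thus $W_J(t)<w_J(T)+w_J(t)$, which proves (1).

**Step 2. Singletons.** If $\{t\}$ is critical, (1) and integrality give
$$
W_J(t)-w_J(t)+1\le\tfrac12\big(W_J(t)+1\big).
$$
Scan $P_J$ in the order $\prec$ and track one plus the remaining weight. This quantity starts at no more than $|J|+1$, never increases, and ends at $1$. It is at least halved at each critical singleton. So there are at most $\log(|J|+1)$ of them.

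Now let $\{t\}$ and $\{t'\}$ be distinct critical singletons. If $t\notin A_J(t')$, then $A_J[t']\subseteq A_{J\setminus\{t\}}(j)$, and so
$$
|A_J(t')|<|A_{J\setminus\{t\}}(j)|\le|A_{J\setminus\{t\}}(t)|=|A_J(t)|.
$$
This cannot also hold with $t$ and $t'$ exchanged. Hence any two critical singletons are joined by a directed path, and all of them lie on one path.

If $\mathcal H$ is transitive and $t\prec t'$ are in $P_J$, then $A_{J\setminus\{t\}}(j)$ contains $A_J(t)$ and also $t'\notin A_J(t)$. So only the last member of $P_J$ can be critical. This proves part 1.

**Step 3. Levels.** Define the level of a nonempty set $T$ that is critical for $J$ as $\lfloor\log W_J(\min T)\rfloor$. Give the empty set level $0$.

Let $u\in T$, $T'=T\setminus\{u\}$ and $J'=J\setminus\{u\}$. Since $J'\setminus T'=J\setminus T$, the set $T'$ is critical for $J'$. We claim that its level is at most that of $T$.

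Assume $T'\ne\emptyset$, and put $t=\min T$ and $t'=\min T'$. Since $u\succeq t$, removing $u$ does not change $A_J[u']$ for any $u'\prec t$. Since also $t'\succeq t$, we get $F_{J'}(t')\supseteq F_J(t)$. Together with $A_{J'}(j)\subseteq A_J(j)$, this gives $W_{J'}(t')\le W_J(t)$, as claimed.

**Step 4. Counting.** We prove by induction on $r$ that, for all $J$ and all integers $\ell\ge0$, at most $8^r2^\ell$ critical $r$-sets have level at most $\ell$. The case $r=0$ is clear.

For $r\ge1$, let $\mathcal T$ be the family of critical $r$-sets of level exactly $\ell$. Each lies in
$$
Q=\{u\in P_J:W_J(u)<2^{\ell+1}\}.
$$
This is a final segment of $P_J$, so $w_J(Q)<2^{\ell+1}$. By Step 3 and the induction hypothesis for $J\setminus\{u\}$, each $u$ belongs to at most $8^{r-1}2^\ell$ members of $\mathcal T$. By (1), every member has weight greater than $2^{\ell-1}$. Therefore
$$
2^{\ell-1}|\mathcal T|\le\sum_{T\in\mathcal T}w_J(T)\le w_J(Q)\,8^{r-1}2^\ell\le2^{\ell+1}\,8^{r-1}2^\ell .
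$$
So $|\mathcal T|\le4\cdot8^{r-1}2^\ell$, and summing over the levels $0,\dots,\ell$ completes the induction. The level of a nonempty critical set is at most $\log|J|$, which gives part 2. ∎

### Proof of Lemma 3

Since $B_j(I)\cap I=\emptyset$, the map $(I,T)\mapsto(I\cup T,T)$ is a bijection between the following two families:

- pairs with $|I|=k$, $|T|=r$ and $T\subseteq B_j(I)\cap P$;
- pairs with $|J|=k+r$, $|T|=r$, $T\subseteq P$ and $T$ critical for $J$.

Counting both families gives the identity. The inequality follows from
$$
\binom d{k+r}\Big/\binom dk=\prod_{t=0}^{r-1}\frac{d-k-t}{k+1+t}.
$$
For the Bernoulli design, use the same bijection with $r=1$. For $i\notin I$, the probability of $I$ is $(1-p)/p$ times that of $I\cup\{i\}$. ∎

### Proof of Theorem 4

For every tie-breaking rule, $D_{\rm top}(\mathcal H,\hat\pi)\le\sum_j|B_j(I)|$. Under Assumption 1, also $f\le\sum_j|B_j(I)\cap\mathrm{Pa}_{\mathcal G}(j)|$. If $k=d$, all these sets are empty, so assume $k<d$.

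**Step 1. Mean.** For the uniform design, apply Lemma 3 with $r=1$ and $P=V$, and then Lemma 2(1).

For the Bernoulli design, take $P=\mathrm{Pa}_{\mathcal G}(j)$. Vertices on one path of $\mathcal H$ lie on one path of $\mathcal G$, so $\nu_1(I)\le\min\{h_j,\log(1+|I|)\}$. Jensen's inequality gives the bound. If $\mathcal H$ is transitive, use $\nu_1\le1$ in both arguments.

**Step 2. Tail at one variable.** We claim that for every integer $r\ge1$,
$$
\mathbb P\big(|B_j(I)|\ge16rd/k\big)\le2k\,2^{-r}.\tag{2}
$$
Since $|B_j(I)|\le d-k$, the event is empty if $r>k$ or $r>d-k$. Otherwise, on this event, $\binom{|B_j(I)|}{r}\ge(|B_j(I)|/r)^r\ge(16d/k)^r$. Lemmas 2(2) and 3 give
$$
\mathbb E\binom{|B_j(I)|}{r}\le(d/k)^r\,8^r(k+r)\le2k\,(8d/k)^r.
$$
Markov's inequality proves (2).

Put $\zeta_j=k|B_j(I)|/(16d)$. Rounding down in (2) gives $\mathbb P(\zeta_j\ge y)\le4k\,2^{-y}$ for all real $y\ge0$. A union bound over $j$ proves part 3.

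**Step 3. Tail of the sum.** Let $\bar\zeta=d^{-1}\sum_j\zeta_j$ and $y=\log(6k/\delta)$. By Markov's inequality and convexity,
$$
\mathbb P(\bar\zeta\ge y+1)\le\mathbb E(\bar\zeta-y)_+\le\frac1d\sum_j\mathbb E(\zeta_j-y)_+\le\frac{4k\,2^{-y}}{\ln2}\le\delta.
$$
Since $\sum_j|B_j(I)|=16d^2\bar\zeta/k$, part 2 follows. ∎

### Proof of Corollary 5

Draw the observational sample and the samples for all $d$ possible interventions before choosing $I$. Let $\hat D_{ij}$ be the empirical distances, and put
$$
\mathcal H'=\mathcal H\cup\{(i,j): j\text{ is a descendant of }i\text{ in }\mathcal G,\ \hat D_{ij}>\epsilon/2\}.
$$
This graph is acyclic and independent of $I$.

By the inequality in Appendix A, with probability at least $1-\delta$ all $(k+1)d$ empirical distribution functions that are used lie within $\epsilon/4$ of the truth. On this event no non-descendant is declared to respond, and every pair with $i\in I$ and $D_{ij}>\epsilon$ is declared. So the input to ClosureSort is exactly $\mathcal H'_I$.

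The proof of Theorem 4(2) applies to any DAG. Apply it conditionally on $\mathcal H'$, use $\mathcal H\subseteq\mathcal H'$, and add the two failure probabilities. ∎

### Proof of Theorem 6

We draw $\mathcal G$ at random and use its threshold model, so an intervention reveals only the children of its target. By conditioning on the policy's internal randomness, we may assume it is deterministic. A lower bound averaged over $\mathcal G$ and that randomness then holds for some fixed $\mathcal G$.

For an order $\pi$ and disjoint nonempty sets $Y,Z$, let $b(Y,Z)$ be the fraction of pairs $(y,z)\in Y\times Z$ with $\pi(y)>\pi(z)$. Every order reverses an edge of every directed four-cycle. Averaging over one vertex from each of four disjoint sets gives
$$
b(Y,Z)+b(Z,Y')+b(Y',Z')+b(Z',Y)\ge1.\tag{3}
$$

**Step 1. Construction.** Fix integers $L,s\ge1$. For each *leaf* $x\in\{0,1\}^L$, create a set $Y_x$ of $sL$ vertices and sets $Z_{x,1},\dots,Z_{x,L}$ of $s$ vertices each. Include all edges from $Y_x$ to each $Z_{x,\ell}$.

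For each binary string $v$ of length $0\le|v|<L$, let $\Lambda_v$ be the set of leaves that extend $v$, and let $n_v=|\Lambda_v|$. The set $\Lambda_v$ splits into two halves according to the next bit. Independently for each $v$, choose $\xi_v$ uniformly in $\Lambda_v$. For every $y$ in the half that does not contain $\xi_v$, include all edges from $Z_{\xi_v,|v|+1}$ to $Y_y$.

The graph is acyclic. Indeed, order the leaves so that at every $v$ the half containing $\xi_v$ comes first, and within leaf $x$ list $Y_x$ before the sets $Z_{x,\ell}$.

Since $\sum_vn_v=L2^L$, the graph has $2sL2^L$ vertices and
$$
e_0=\tfrac32s^2L^22^L
$$
edges. Assign to $v$ the edges from $Y_x$ to $Z_{x,|v|+1}$ for $x\in\Lambda_v$, together with the edges determined by $\xi_v$. This partitions the edges. Let $f_v$ count the reversed edges assigned to $v$, and let $f_0=\sum_vf_v$.

**Step 2. The cost of not finding $\xi_v$.** An intervention in $Y_x$ gives no information. An intervention in $Z_{x,\ell}$ only tests whether $\xi_v=x$, where $v$ is the prefix of $x$ of length $\ell-1$.

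Condition on the full transcript, which fixes the output order. Suppose that $\xi_v$ has not been found. The transcript imposes separate constraints on the independent variables $\xi_{v'}$. So $\xi_v$ is uniform on the set $U$ of leaves not tested for $v$. Let $U_0$ and $U_1$ be the parts of $U$ in the two halves, and abbreviate $Z_x=Z_{x,|v|+1}$.

Each product $Y_x\times Z_y$ has $s^2L$ pairs. Hence
$$
\begin{aligned}
\frac{\mathbb E[f_v\mid\text{transcript}]}{s^2L}
&\ge\sum_{x\in U}b(Y_x,Z_x)+\frac1{|U|}\sum_{x\in U_0,\,y\in U_1}\big(b(Z_x,Y_y)+b(Z_y,Y_x)\big)\\
&\ge\frac1{|U|}\sum_{x\in U_0,\,y\in U_1}\big(b(Y_x,Z_x)+b(Z_x,Y_y)+b(Y_y,Z_y)+b(Z_y,Y_x)\big).
\end{aligned}
$$
The second line holds because each term $b(Y_x,Z_x)$ appears there at most $|U|$ times. By (3),
$$
\mathbb E[f_v\mid\text{transcript}]\ge s^2L\,\frac{|U_0||U_1|}{|U|}.\tag{4}
$$

**Step 3. Adaptive search.** Suppose that $k\le L2^L/8$. Let $t_v$ be the number of distinct leaves tested for $v$, so that $\sum_vt_v\le k$. Call $v$ *open* if $\xi_v$ is not found and $t_v\le n_v/4$. For open $v$, both $|U_0|$ and $|U_1|$ are at least $n_v/4$, so the right side of (4) is at least $s^2Ln_v/8$.

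After $t-1$ failed tests for $v$, a new test succeeds with conditional probability $1/(n_v-t+1)$. The probability that $t-1$ tests are made and all fail is therefore at most $(n_v-t+1)/n_v$. So the probability that $\xi_v$ is found at the $t$-th test is at most $1/n_v$. Summing over $t\le n_v/4$ and applying Markov's inequality to $t_v$ gives
$$
\mathbb P(v\text{ is open})\ge\frac34-\frac{4\,\mathbb Et_v}{n_v}.
$$
Consequently
$$
\mathbb Ef_0\ge\frac{s^2L}{8}\Big(\frac34L2^L-4k\Big)\ge\frac{s^2L^22^L}{32}=\frac{e_0}{48}.\tag{5}
$$

**Step 4. Part 1.** Let $L$ be the least integer with $L2^L\ge8k$. Then $L\ge2$ and
$$
L2^L\le4(L-1)2^{L-1}<32k\le d/4.
$$
Also $4^L\ge8k$, so $L\ge\frac12\log(2k)$. Set $s=\lfloor d/(4L2^L)\rfloor\ge1$, which gives $d/8\le sL2^L\le d/4$. The construction uses at most $d/2$ vertices, and
$$
e_0=\frac32\,(sL2^L)^2\,\frac{L}{L2^L}\ge\frac{3}{8192}\cdot\frac{d^2\log(2k)}{k}.\tag{6}
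$$
On the remaining vertices place a fixed DAG with $M$ edges. This is possible because $\binom{\lceil d/2\rceil}{2}\ge d^2/10$. Interventions there give no information, so (5) still holds. Thus $\mathbb Ef\ge e_0/48$ and
$$
\mathbb Eg\ge\frac{e_0}{48(e_0+M)}\ge\frac1{96}\min\{1,e_0/M\}.
$$
With (6), this proves part 1.

**Step 5. Part 2.** Since $f_0\le e_0$, (5) gives $\mathbb P(f\ge e_0/96)\ge1/96\ge\delta$. This gives an error of order $d^2\log(2k)/k$. It remains to give a second construction with error of order $d^2\min\{1,\log(1/\delta)/k\}$, since we may then use whichever is larger.

Put $n=\lfloor d/4\rfloor\ge32k$ and
$$
s=\Big\lfloor\min\Big\{\frac n2,\ \frac n{4k}\ln\frac1{16\delta}\Big\}\Big\rfloor\ge16.
$$
Take disjoint sets $Y_0,Y_1,Z_0,Z_1$ of size $n$. The *base graph* has all edges from $Y_0$ to $Z_0$ and from $Y_1$ to $Z_1$. Choose a uniform bit $a$ and a uniform $s$-subset $K\subseteq Z_a$, and add all edges from $K$ to $Y_{1-a}$. The result is a DAG.

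Let $Q$ and $\pi$ be the targets and output of the policy on the base graph. If $K\cap Q=\emptyset$, the policy also outputs $\pi$ on the random graph. For either value of $a$, this event has conditional probability at least
$$
(1-2k/n)^s\ge e^{-4ks/n}\ge16\delta.
$$
Put $Z_i'=Z_i\setminus Q$, so that $|Z_i'|\ge n/2\ge s$. Applying (3) to $Y_0,Z_0',Y_1,Z_1'$ leaves two cases.

- Some $b(Y_i,Z_i')$ is at least $1/4$. Then $f\ge ns/4$ whenever $K\cap Q=\emptyset$.
- Some $b(Z_i',Y_{1-i})$ is at least $1/4$. Given $a=i$ and $K\cap Q=\emptyset$, the set $K$ is uniform in $Z_i'$. Then $b(K,Y_{1-i})\in[0,1]$ has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$.

In both cases $\mathbb P(f\ge ns/8)\ge\frac12\cdot16\delta\cdot\frac18=\delta$. Since $\ln\frac1{16\delta}\ge\frac12\ln\frac1\delta$, the quantity $ns/8$ has the required order.

**Step 6. Part 3.** Use Step 1 with $s=1$, so that $d=L2^{L+1}$ and $e_0=\frac34Ld$. Under the Bernoulli design, the untested set $U$ is independent of $\xi_v$. Given $I$, the probability that $\xi_v$ is not found is $|U|/n_v$. By (4),
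$$
\mathbb Ef_v\ge\frac{L}{n_v}\,\mathbb E\big[|U_0||U_1|\big]=\frac{L(1-p)^2n_v}{4}.
$$
Summing over $v$ gives $\mathbb Ef\ge(1-p)^2e_0/6$. ∎

### Proof of Corollary 7

The lower bound is Theorem 6(1). The upper bound follows from Theorem 4(1), from $g\le1$, and from $\log(k+2)/(k+1)\le\log(2k)/k$. ∎

### Proof of Theorem 9

Label the vertices by the generating order. Put $q=\lceil2c/\ln d\rceil$, and assign vertex $u$ to block $\lceil uq/d\rceil$. If $u<u'$ lie in the same block, then $u'-u<d/q$. The expected number of directed paths from $u$ to $u'$ is then
$$
p_e(1+p_e)^{u'-u-1}\le p_e\,e^{c/q}\le p_e\sqrt d.
$$
Let $R_j$ count the pairs of parents of $j$ that lie in one block and are joined by a directed path. Such paths do not use edges into $j$, so
$$
\mathbb ER_j\le d^2p_e^3\sqrt d=c^3/\sqrt d.
$$
A path that contains $t$ parents from one block contributes $\binom t2\ge t-1$ pairs. Hence $h_j\le q+R_j$. Applying Theorem 4(1) conditionally on the model gives the bound on $\mathbb Ef$.

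If $c$ is bounded away from zero, then $|E|/(cd/2)\to1$ in probability. Since $g\le1$,
$$
\mathbb Eg\le(2+o(1))\frac{\mathbb Ef}{cd}+o(1).
$$
This proves part 1. For part 2, use the second term of the minimum when $c\le d^{1/8}$, and the first term otherwise.

For part 3, Chernoff's bound gives $|I|\ge pd/2$ and $|E|\ge p_ed^2/8$ outside an event of probability $e^{-\Omega(d)}$. Given the model and $|I|$, the design is uniform, and Theorem 4(2) applies. ∎

### Proof of Theorem 10

Call a vertex *irregular* if two of its draws coincide or are joined by a directed path. Let $R$ be the number of irregular vertices. Then
$$
\sum_jh_j\le d+mR,\qquad|E|\ge m(d-1-R).
$$
By Theorem 4(1) and $g\le1$, it suffices to show that $\mathbb ER=o(d)$.

The total weight at time $t$ is $\sigma_t=\kappa t+m(t-1)$. Fix $\eta\in(0,1)$, and put $t_0=\lceil\eta d\rceil$ and $\beta=m/(m+\kappa)<1$.

**Step 1. Draws of early vertices.** The number of draws that land in $\{1,\dots,t_0\}$ is at most the final weight of this set. That weight has mean
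$$
\sigma_{t_0}\prod_{t=t_0}^{d-1}\Big(1+\frac m{\sigma_t}\Big)=(1+o(1))(m+\kappa)\,\eta^{1-\beta}d.
$$

**Step 2. Draws of late vertices.** For $i>t_0$, let $\omega_t$ be the total weight of $i$ and its descendants at time $t\ge i$. Then $\omega_i=\kappa$. Each increment is at most $m+\kappa$, and is nonzero with conditional probability at most $m\omega_t/(\kappa t)$. Since $\omega_t\ge\kappa$, there is a constant $C=C(m,\kappa)$ such that
$$
\mathbb E\,\omega_{t+1}^2\le(1+C/t)\,\mathbb E\,\omega_t^2.
$$
Thus $\mathbb E\,\omega_t^2\le\kappa^2e^{C/\eta}$ for $t\le d$. The probability that vertex $t+1$ makes two draws among $i$ and its descendants is at most
$$
m^2\,\mathbb E\,\omega_t^2/(\kappa t)^2=O_\eta(d^{-2}).
$$
The sum over all $i$ and $t$ is $O_\eta(1)$.

Every irregular vertex is counted in Step 1 or Step 2. So $\limsup_d\mathbb ER/d\le(m+\kappa)\eta^{1-\beta}$, and we let $\eta\to0$. ∎

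### Proof of Theorem 11

Let $n=\lfloor(1-p)d/5\rfloor$. Take vertices $z_1,\dots,z_n$ and $x_1,\dots,x_n$, and let $Y$ be the remaining $d-2n\ge3d/5$ vertices. The edges are $z_a\to x_a$ and $x_a\to y$, for all $a$ and all $y\in Y$. So $|E|=n(|Y|+1)=\Theta(d^2)$. Every $h_j$ is at most $1$, and Theorem 4(1) gives $\mathbb Eg=O(1/d)$ for ClosureSort.

Let $\mathrm{back}(\pi)$ count the reversed edges whose source is in $I$. Let $\mathrm{inv}(\pi)$ count the pairs $i\in I$, $j\notin I$ with $\pi(i)<\pi(j)$. In the threshold model,
$$
S(\pi)=\text{constant}-(1+c_sd)\,\mathrm{back}(\pi)-\epsilon\,\mathrm{inv}(\pi).
$$
Fix a maximizer $\pi$.

**Step 1. No observed edge is reversed.** If an observed edge $z_a\to x_a$ is reversed, move $z_a$ to the front. If an observed edge $x_a\to y$ is reversed, move $y$ to the end. Either move lowers $\mathrm{back}$ and raises $\mathrm{inv}$ by at most $d$. Since $c_s>\epsilon$, it raises the score. Hence $\mathrm{back}(\pi)=0$.

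**Step 2. The position of $Y\setminus I$.** Put $Y'=Y\setminus I$. Since $(1-p)|Y|\ge3n$, with probability tending to one we have $|Y'|>2n$ and some $x_a$ is targeted. Work on this event.

Let $x^*$ be the last targeted vertex among the $x_a$, and let $y^*$ be the last vertex of $Y'$. By Step 1, all of $Y$ follows $x^*$.

No targeted vertex lies strictly between $x^*$ and $y^*$. Otherwise, moving $y^*$ to just after $x^*$ would keep $\mathrm{back}=0$ and lower $\mathrm{inv}$. So every targeted vertex before $y^*$ precedes all of $Y$, and there are at most $2n$ such vertices.

**Step 3. Delayed parents.** Suppose that $z_a\in I$, that $x_a\notin I$, and that $x_a$ precedes $y^*$. Then $z_a$ precedes $y^*$, and hence all of $Y$. Move $z_a$ and $x_a$, in this order, to just after $y^*$.

The edges leaving $x_a$ are unobserved, so $\mathrm{back}$ stays zero. The move of $x_a$ adds at most $2n$ to $\mathrm{inv}$. The move of $z_a$ removes at least $|Y'|>2n$. This contradicts maximality.

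Therefore every $x_a$ with $z_a\in I$ and $x_a\notin I$ follows all of $Y'$. By the law of large numbers, with probability tending to one,
$$
f\ge\#\{a:z_a\in I,\ x_a\notin I\}\cdot|Y'|\ge\big(p(1-p)^2-o(1)\big)\,n|Y|.
$$
Dividing by $|E|=n(|Y|+1)$ completes the proof. ∎
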